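# Deterministic Ridge Leverage Score Sampling: Short Proofs and a Corrected Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic ridge leverage score sampling discards columns of a matrix whose ridge leverage scores sum to less than $\epsilon$. McCurdy (2018) showed that the remaining columns preserve every rank-$k$ projection cost up to a factor $1-(4+2\sqrt2)\epsilon$, by separate estimates for head, tail and cross terms. We prove this theorem with two norm inequalities and no splitting of the spectrum, and we obtain the optimal factor $1-(1+1/k)\epsilon$. The spectral and column subset selection theorems of that paper also follow at full strength, in a few lines each. Its other principal claim, a $(1+O(\epsilon))$ bound on the risk of ridge regression, cannot be proved as stated: a $2\times3$ matrix refutes it. We show that the claimed bound does hold on average over isotropic coefficients, and we give corrected bounds for fixed coefficients.

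## 1 Introduction

A ridge leverage score measures how much a feature contributes to a data matrix once the weak directions of that matrix have been damped. These scores originate in the work of Alaoui and Mahoney (2015) on kernel regression, and Cohen et al. (2017) adapted them to low-rank approximation. For $A\in\mathbb R^{n\times d}$ with best rank-$k$ approximation $A_k$, the score of the column $a_i$ is

$$
\bar\tau_i=a_i^T(AA^T+\lambda I)^+a_i,\qquad \lambda=\tfrac1k\|A-A_k\|_F^2 .
$$

Cohen et al. (2017) draw columns at random according to these scores. McCurdy (2018), building on Papailiopoulos et al. (2014), keeps the columns with the largest scores. This rule is called deterministic ridge leverage score (DRLS) sampling.

The central matrix guarantee for DRLS is projection-cost preservation (our Theorem 3). McCurdy's proof adapts that of Cohen et al. (2017). It cuts the spectrum at $\lambda$ and treats the head, the tail and their interaction in turn, the last by means of auxiliary test vectors. Chowdhury et al. (2019) and Musco and Musco (2020) streamline arguments of this kind. Both proofs in the latter note still use the three-term decomposition.

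The work closest to our approach is that of Woodruff and Yasuda (2025). They show that the share of any rank-$k$ projection cost carried by $a_i$ is at most $48\bar\tau_i$. Summing over the discarded columns gives projection-cost preservation for DRLS with the factor $1-48\epsilon$, which is weaker than McCurdy's theorem.

DRLS was also proposed as a feature selection step for ridge regression. The model is $y=y^*+\sigma\xi$, with $y^*=Ax^*$ and $\xi\sim\mathcal N(0,I)$. For a design $B$, which will be $A$ or its selected columns, the penalty, fitted values and risk are

$$
\lambda_B=\tfrac1k\|B-B_k\|_F^2,\qquad
\hat y_B=BB^T(BB^T+\lambda_BI)^+y,\qquad
\mathcal R_B=\tfrac1n\,\mathbb E_\xi\|\hat y_B-y^*\|_2^2 .
$$

Relative risk bounds are known for Nyström approximations whose error is $O(\epsilon\lambda)$ in spectral norm (Alaoui and Mahoney, 2015; Musco and Musco, 2017). DRLS provides only a weaker, additive-multiplicative approximation. Under that hypothesis, Avron et al. (2017) bound the risk in terms of an upper estimate for $\mathcal R_A$. McCurdy's Theorem 4 asserts a bound in terms of $\mathcal R_A$ itself: for the DRLS output $C$ and $0<\epsilon<1/(2\alpha)$,

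$$
\mathcal R_C\le(1+\beta\epsilon)\,\mathcal R_A,\qquad
\alpha=4+2\sqrt2,\qquad
\beta=\frac{2\alpha(3\alpha^2+2\alpha-1)}{(\alpha-1)^2}\approx61.3 . \tag{1}
$$

### 1.1 Contributions

We prove Theorems 1–3 of McCurdy (2018) from a single factorization of the discarded columns. The proof of projection-cost preservation consists of two displayed inequalities (Sec. 5.3). It needs no threshold index, cross terms or test vectors, and it does not use the spectral bound. It also lowers the constant $48$ of Woodruff and Yasuda to the optimal $1+1/k$.

We do not prove Eqn. 1 as stated, because it is false (Theorem 5). Theorem 4 gives three valid replacements.

Finally, a variant of our argument removes the three-term decomposition from the analysis of weighted sketches (Theorem 6). McCurdy's power-law theorem concerns only the number of selected columns, and we do not revisit it.

**Table 1.** Guarantees for DRLS with tolerance $\epsilon$, where $\gamma=1+1/k\le2$.

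| Guarantee | McCurdy (2018) | This paper |
|---|---|---|
| Spectral bound | error $\epsilon$ | same (Theorem 1) |
| Column subset selection | $1+4\epsilon$ | $(1-\gamma\epsilon)^{-1}$ (Theorem 2) |
| Projection cost | $1-\alpha\epsilon$, with $\alpha\approx6.83$ | $1-\gamma\epsilon$, optimal (Theorem 3) |
| Risk, isotropic $x^*$ | no separate statement | $(1-\gamma\epsilon)^{-2}$ (Theorem 4) |
| Risk, fixed $x^*$ | $1+\beta\epsilon$ claimed | false (Theorem 5), corrected (Theorem 4) |

### 1.2 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $B^+$ for the pseudoinverse, and $\preceq$ for the Loewner order. The matrix $B_k$ is a rank-$k$ truncated SVD of $B$, and equals $B$ if $\operatorname{rank}B\le k$. Throughout, $1\le k\le\operatorname{rank}A$ and

$$
M=AA^T+\lambda I,\qquad \gamma=1+\tfrac1k .
$$

## 2 Deterministic Column Sampling

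### 2.1 The DRLS Algorithm

**Algorithm 1** (McCurdy, 2018). The input is $A$, $k$ and a tolerance $\epsilon>0$.

1. List the columns in order of decreasing score $\bar\tau_i$, breaking ties arbitrarily.
2. Find the shortest initial segment that has at least $k$ columns and leaves out a total score below $\epsilon$.
3. Return the matrix $C$ of these columns, without rescaling.

Let $D$ be the matrix of discarded columns, and put $Z=(M^+)^{1/2}D$. The columns of $D$ lie in the range of $M$, and the squared column norms of $Z$ are the discarded scores. Hence

$$
AA^T=CC^T+DD^T,\qquad D=M^{1/2}Z,\qquad \|Z\|_F^2<\epsilon . \tag{2}
$$

Theorems 1–4 use nothing else about the algorithm.

## 3 Approximation Guarantees

### 3.1 Bounds for DRLS

In this subsection $C$ is the output of Algorithm 1. The proofs are in Sec. 5.

**Theorem 1.** *Spectral Bound: For every $\epsilon>0$,*

$$
(1-\epsilon)AA^T-\tfrac{\epsilon}{k}\|A-A_k\|_F^2\,I\ \preceq\ CC^T\ \preceq\ AA^T .
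$$

**Theorem 2.** *Column Subset Selection: If $0<\epsilon<1/\gamma$, then*

$$
\|A-CC^+A\|_F^2\le\|A-(CC^+A)_k\|_F^2\le\frac{\|A-A_k\|_F^2}{1-\gamma\epsilon}.
$$

*For $\epsilon\le\frac14$, the right side is at most $(1+4\epsilon)\|A-A_k\|_F^2$.*

The original proof uses an external reconstruction lemma. It also takes $\lambda$ to be at most the $k$th eigenvalue of $AA^T$, which fails for $A=I_n$ with $n>2k$. Our proof needs neither ingredient.

**Theorem 3.** *Projection-Cost Preservation: For every $\epsilon>0$ and every orthogonal projection $X\in\mathbb R^{n\times n}$ of rank at most $k$,*

$$
(1-\gamma\epsilon)\|A-XA\|_F^2\le\|C-XC\|_F^2\le\|A-XA\|_F^2 .
$$

McCurdy displays the factor $1-\epsilon$ and specifies that the factor proved is $1-\alpha\epsilon$. Since $\gamma\le2<\alpha$, Theorem 3 contains that result. The factor $1-\epsilon$ is obtained by running the algorithm with tolerance $\epsilon/\gamma$. Sec. 4.1 shows that $\gamma$ cannot be lowered for any $k$.

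We turn to regression. If $\operatorname{rank}A=k$ and $\epsilon<1$, both penalties vanish and Theorem 1 shows that $C$ and $A$ have the same range, so $\hat y_C=\hat y_A$. We may therefore assume $\operatorname{rank}A>k$.

**Theorem 4.** *Corrected Risk Bounds: Let $\operatorname{rank}A>k$ and $0<\epsilon<1/\gamma$, and put $\kappa=1+\|A\|_2^2/\lambda$.*

*(a) If $x^*$ is random, independent of $\xi$, and $\mathbb E[x^*x^{*T}]=\rho^2I$, then*

$$
\mathbb E_{x^*}\mathcal R_C\le(1-\gamma\epsilon)^{-2}\;\mathbb E_{x^*}\mathcal R_A .
$$

*(b) For every fixed $x^*$,*

$$
\sqrt{\mathcal R_C}\le\frac{\sqrt{\mathcal R_A}}{1-\gamma\epsilon}+\frac{\epsilon}{1-\epsilon}\sqrt{\frac\lambda n}\,\|x^*\|_2 .
$$

*(c) For every fixed $x^*$,*

$$
\mathcal R_C\le\max\Big(\frac1{1-\gamma\epsilon},\ 1+\frac{\epsilon\sqrt\kappa}{1-\epsilon}\Big)^2\,\mathcal R_A .
$$

In the range of Eqn. 1 we have $\epsilon<0.074$, so the factor in (a) is at most $1+6\epsilon$. Thus Eqn. 1 holds on average, with $6$ in place of $\beta$. This covers the distribution $x^*\sim\mathcal N(0,I)$ used in McCurdy's simulation.

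In the same range, if $\kappa\le256$, the factor in (c) is at most $(1+18\epsilon)^2\le1+60\epsilon$. For such matrices Eqn. 1 holds for every $x^*$. The next theorem shows that some restriction is necessary.

**Theorem 5.** *Failure of a Uniform Risk Bound: Let $k\ge1$, $0<\epsilon\le\frac14$ and $L\ge1$. Put $n=k+1$, $t=\sqrt{\epsilon/3}$, $\sigma=1$, and*

$$
A=\big[\operatorname{diag}(L,\dots,L,1)\ \big|\ t(Le_1+e_n)\big]\in\mathbb R^{n\times(n+1)},\qquad x^*=A^Te_1 .
$$

*Then $\mathcal R_C/\mathcal R_A\ge\epsilon^2L^2/(18n^3)$. In particular, no function of $\epsilon$, $k$, $n$ and $d$ bounds the risk ratio.*

For fixed $k$, both $\kappa$ and $\lambda\|x^*\|_2^2$ are of order $L^2$ in this family, while $\mathcal R_A$ is of order $1$. As $L\to\infty$, parts (b) and (c) of Theorem 4 are therefore attained up to factors depending only on $k$.

The gap in the published proof of Eqn. 1 is in the bias estimate. That proof establishes $H\preceq\alpha\epsilon\lambda I$ for $H=(1-\epsilon)M-(CC^T+\lambda_CI)$, and infers $H^2\preceq(\alpha\epsilon\lambda)^2I$. The inference requires a matching lower bound on $H$, and there is none. Even when no column is discarded, $H=-\epsilon M$ has norm $\epsilon\kappa\lambda$.

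### 3.2 A Bound for Weighted Sketches

**Theorem 6.** *Projection Costs from a Spectral Bound: Let $\operatorname{rank}A>k$, let $B$ be any matrix with $n$ rows, and put $W=M^{-1/2}(AA^T-BB^T)M^{-1/2}$. For every orthogonal projection $X$ of rank at most $k$,*

$$
\Big|\,\|A-XA\|_F^2-\|B-XB\|_F^2-\lambda\operatorname{tr}W\,\Big|\le2\|W\|_2\,\|A-XA\|_F^2 .
$$

The condition $\|W\|_2\le\epsilon$ is the two-sided spectral bound of Cohen et al. (2017). By itself, then, this bound preserves projection costs up to a shift that does not depend on $X$ (compare Musco and Musco, 2020, Theorem 9).

The shift vanishes for sampling by exact scores. Suppose $B$ consists of $m$ columns drawn with probabilities $p_i=\bar\tau_i/\sum_j\bar\tau_j$ and scaled by $(mp_i)^{-1/2}$. Each draw contributes $\frac1m\sum_j\bar\tau_j$ to $\operatorname{tr}(M^{-1}BB^T)$, so $\operatorname{tr}W=0$.

## 4 Illustration on Small Matrices

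### 4.1 Projection cost

Let $n=k+1$, $\epsilon\le\frac14$ and $0<s<\gamma\epsilon$. Take

$$
A=\big[\operatorname{diag}(1,\dots,1,\sqrt{1-s})\ \big|\ \sqrt s\,e_n\big].
$$

Then $AA^T=I$, $\lambda=1/k$ and $M=\gamma I$. The last column has score $s/\gamma<\epsilon$. Every other column has score at least $(1-s)/\gamma>\frac14$. Hence DRLS discards exactly the last column.

For the projection $X$ onto the first $k$ coordinates, $\|A-XA\|_F^2=1$ and $\|C-XC\|_F^2=1-s$. Letting $s\uparrow\gamma\epsilon$ shows that the constant in Theorem 3 is optimal.

### 4.2 Ridge regression

With $k=1$, $\epsilon=0.03$ and $L=1000$, the instance in Theorem 5 is

$$
A=\begin{pmatrix}1000&0&100\\0&1&0.1\end{pmatrix},\qquad x^*=(1000,0,100)^T,\qquad\sigma=1 .
$$

The scores are approximately $0.990$, $0.495$ and $0.015$, so DRLS discards the third column. Eqn. 1 would bound the risk ratio by $2.84$. Theorem 5 proves that the ratio is at least $6.25$, and direct evaluation gives about $12.0$ (Table 2).

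**Table 2.** The risk and its two parts, multiplied by $n=2$ and rounded.

| Design | Squared bias | Variance | Total |
|---|---|---|---|
| $A$ | 1.02 | 1.25 | 2.27 |
| $C$ | 26.02 | 1.25 | 27.27 |

Removing the column rotates the leading singular direction very slightly. A small fraction of a very large signal then falls in a direction that ridge regression shrinks by half.

## 5 Proofs

### 5.1 Brief Review

We use only textbook facts (Horn and Johnson, 2013).

- $\|FG\|_F\le\|F\|_2\|G\|_F$ and $|\operatorname{tr}(FG)|\le\|F\|_*\|G\|_2$.
- If $F\preceq G$, then each ordered eigenvalue of $F$ is at most that of $G$, and $\operatorname{tr}(FP)\le\operatorname{tr}(GP)$ for all $P\succeq0$. If also $F\succ0$, then $G^{-1}\preceq F^{-1}$.
- (Eckart–Young) $B_k$ minimizes $\|B-T\|_F$ over matrices $T$ of rank at most $k$.

In particular, for every $X$ of rank at most $k$,

$$
k\lambda\le\|A-XA\|_F^2 . \tag{3}
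$$

### 5.2 Proof of Theorem 1

This is McCurdy's argument in the notation of Eqn. 2. Since $\|Z\|_2^2\le\|Z\|_F^2<\epsilon$,

$$
0\preceq AA^T-CC^T=M^{1/2}ZZ^TM^{1/2}\preceq\epsilon M=\epsilon AA^T+\epsilon\lambda I . \qquad\blacksquare
$$

### 5.3 Proof of Theorem 3

Put $Y=I-X$. By Eqn. 2,

$$
0\le\|YA\|_F^2-\|YC\|_F^2=\|YM^{1/2}Z\|_F^2\le\epsilon\,\|YM^{1/2}\|_2^2 .
$$

By the triangle inequality and Eqn. 3,

$$
\|YM^{1/2}\|_2^2=\|YAA^TY+\lambda Y\|_2\le\|YA\|_F^2+\lambda\le\big(1+\tfrac1k\big)\|YA\|_F^2 . \qquad\blacksquare
$$

Applied to a single column, the same two lines give $\|Ya_i\|_2^2\le\gamma\,\bar\tau_i\|YA\|_F^2$. This is the inequality of Woodruff and Yasuda (2025) with $\gamma$ in place of $48$. For $\lambda=0$ the argument is the familiar one by which classical leverage scores bound sensitivities (see, for example, Lin et al., 2026, Lemma 2.12 with $p=2$). The ridge term costs only $\lambda$ because $YM^{1/2}$ is measured in spectral norm, and this is why no splitting is needed.

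### 5.4 Proof of Theorem 2

We use the standard passage from projection costs to low-rank approximation (Cohen et al., 2015). Let $X$ project orthogonally onto the range of $C_k$, so that $XC=C_k$. Theorem 3 and the eigenvalue ordering implied by $CC^T\preceq AA^T$ give

$$
(1-\gamma\epsilon)\|A-XA\|_F^2\le\|C-C_k\|_F^2\le\|A-A_k\|_F^2 . \tag{4}
$$

If the columns of $T$ lie in the range of $C$, then

$$
\|A-T\|_F^2=\|A-CC^+A\|_F^2+\|CC^+A-T\|_F^2 .
$$

Taking $T=(CC^+A)_k$ proves the first inequality of the theorem. By Eckart–Young, this $T$ is optimal among all such matrices of rank at most $k$. One of them is $XA$, so Eqn. 4 proves the second inequality. Finally, $(1-2\epsilon)(1+4\epsilon)=1+2\epsilon(1-4\epsilon)\ge1$ for $\epsilon\le\frac14$. $\blacksquare$

### 5.5 Proof of Theorem 4

Write $\mu=\lambda_C$. Eqns. 3 and 4 give $0<(1-\gamma\epsilon)\lambda\le\mu\le\lambda$. Let $s_i(B)$ denote the ordered eigenvalues of $BB^T$. Taking the expectation over $\xi$ gives $n\mathcal R_B=b_B^2+v_B$, where

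$$
b_B=\lambda_B\big\|(BB^T+\lambda_BI)^{-1}y^*\big\|_2,\qquad
v_B=\sigma^2\sum_{i=1}^n\Big(\frac{s_i(B)}{s_i(B)+\lambda_B}\Big)^2 . \tag{5}
$$

#### 5.5.1 Variance

As in McCurdy's proof, we compare eigenvalues. Since $s_i(C)\le s_i(A)$,

$$
\frac{s_i(C)}{s_i(C)+\mu}\le\frac{s_i(A)}{s_i(A)+\mu}\le\frac1{1-\gamma\epsilon}\cdot\frac{s_i(A)}{s_i(A)+\lambda},
\qquad\text{so}\qquad v_C\le\frac{v_A}{(1-\gamma\epsilon)^2}. \tag{6}
$$

#### 5.5.2 Bias for fixed coefficients

Put $N=CC^T+\lambda I=M-DD^T$. For $s\ge0$ we have $\mu/(s+\mu)\le\lambda/(s+\lambda)$. Expanding $y^*$ in an eigenbasis of $CC^T$ therefore gives

$$
b_C\le\lambda\|N^{-1}y^*\|_2 . \tag{7}
$$

Following Alaoui and Mahoney (2015), we use the resolvent identity, which here reads

$$
N^{-1}=M^{-1}+N^{-1}DD^TM^{-1}=M^{-1}+N^{-1}D\,Z^TM^{-1/2}. \tag{8}
$$

Multiplying on the right by $D$ gives $N^{-1}D=M^{-1}D+N^{-1}D\,Z^TZ$. We have $\|Z^TZ\|_2\le\epsilon$, $M^{-1}D=M^{-1/2}Z$ and $M\succeq\lambda I$. Hence

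$$
(1-\epsilon)\|N^{-1}D\|_F\le\|M^{-1}D\|_F\le\sqrt{\epsilon/\lambda}. \tag{9}
$$

Apply Eqn. 8 to $y^*$, and use Eqns. 7 and 9 together with $\|Z\|_2\le\sqrt\epsilon$. The result is

$$
b_C\le b_A+\frac{\epsilon\sqrt\lambda}{1-\epsilon}\,\|M^{-1/2}y^*\|_2 . \tag{10}
$$

Since $AA^T\preceq M$, we have $\|M^{-1/2}y^*\|_2\le\|x^*\|_2$. Part (b) now follows from Eqns. 6 and 10 and the triangle inequality in $\mathbb R^2$, because $\sqrt{n\mathcal R_B}$ is the length of $(b_B,\sqrt{v_B})$.

Since $\|M\|_2=\kappa\lambda$, we also have $\sqrt\lambda\,\|M^{-1/2}y^*\|_2\le\sqrt\kappa\,\lambda\|M^{-1}y^*\|_2=\sqrt\kappa\,b_A$. With Eqns. 6 and 10, this gives part (c).

#### 5.5.3 Bias for isotropic coefficients

By Theorem 1, $N\succeq(1-\epsilon)M$, so $(1-\epsilon)N^{-1}\preceq M^{-1}$. The matrix $P=N^{-1}CC^T$ is positive semidefinite, because $N$ commutes with $CC^T$. By the trace ordering and Cauchy–Schwarz,

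$$
(1-\epsilon)\|N^{-1}C\|_F^2=(1-\epsilon)\operatorname{tr}(N^{-1}P)\le\operatorname{tr}(M^{-1}P)=\operatorname{tr}\big((M^{-1}C)^TN^{-1}C\big)\le\|M^{-1}C\|_F\|N^{-1}C\|_F .
$$

Thus $(1-\epsilon)\|N^{-1}C\|_F\le\|M^{-1}C\|_F$. Eqn. 9 contains the same inequality for $D$, so squaring and adding gives it for $A$. By Eqn. 7,

$$
\mathbb E\,b_C^2\le\rho^2\lambda^2\|N^{-1}A\|_F^2\le\frac{\rho^2\lambda^2\|M^{-1}A\|_F^2}{(1-\epsilon)^2}=\frac{\mathbb E\,b_A^2}{(1-\epsilon)^2}.
$$

Adding Eqn. 6 and using $\gamma\ge1$ proves part (a). $\blacksquare$

### 5.6 Proof of Theorem 5

Write $A=[\Delta\mid a]$, where $\Delta$ is the diagonal block. The smallest eigenvalue of $AA^T=\Delta^2+aa^T$ is $k\lambda$, so

$$
1\le k\lambda\le(AA^T)_{nn}=1+t^2\le\tfrac{13}{12}.
$$

Since $M\succeq\Delta^2$, the score of $a$ is at most $a^T\Delta^{-2}a=2t^2<\epsilon$. For $i\le n$, we have $M_{ii}\le(1+t^2)\Delta_{ii}^2+\lambda\le\frac{13}{6}\Delta_{ii}^2$. Cauchy–Schwarz gives $(M^{-1})_{ii}\ge1/M_{ii}$, so

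$$
\bar\tau_i=\Delta_{ii}^2(M^{-1})_{ii}\ge\tfrac6{13}>\epsilon .
$$

Therefore DRLS returns $C=\Delta$, up to the order of its columns, and $\lambda_C=1/k$.

Now $y^*=AA^Te_1$. By Eqn. 5, $b_A=\lambda\|M^{-1}AA^Te_1\|_2\le\lambda$ and $v_A\le n$. Hence $n\mathcal R_A\le\lambda^2+n\le2n$.

The last coordinate of $y^*$ is $t^2L$. The matrix $\lambda_C(\Delta^2+\lambda_CI)^{-1}$ is diagonal, with last entry $1/(k+1)=1/n$. Hence

$$
n\mathcal R_C\ge b_C^2\ge\Big(\frac{t^2L}{n}\Big)^2=\frac{\epsilon^2L^2}{9n^2}.
$$

Dividing the two estimates proves the theorem. $\blacksquare$

### 5.7 Proof of Theorem 6

Put $Y=I-X$ and $Q=M^{1/2}YM^{1/2}$. The quantity inside the absolute value equals $\operatorname{tr}\big((Q-\lambda I)W\big)$.

For the square matrix $F=YM^{1/2}$, we have $Q=F^TF$ and $FF^T=YAA^TY+\lambda Y$. The symmetric matrices $Q-\lambda I$ and $YAA^TY-\lambda X$ therefore have the same eigenvalues. By the triangle inequality and Eqn. 3,

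$$
\|Q-\lambda I\|_*\le\|YA\|_F^2+k\lambda\le2\|YA\|_F^2 .
$$

The theorem follows from $|\operatorname{tr}((Q-\lambda I)W)|\le\|Q-\lambda I\|_*\|W\|_2$. $\blacksquare$
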